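# Task-Independent Option-Observation Initiation Sets with Almost Linearly Many Memoryless Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-Observation Initiation Sets (OOIs) give memory to an agent with memoryless policies by restricting which options may follow which. We ask how many options are needed if the initiation sets are fixed before the task is known and must support every deterministic Finite State Controller with $n$ nodes and $k$ observations. The original reduction uses $n^2+n$ options, and optimal universal graphs lower this to $O(n^{2-1/k})$ for fixed $k$. We show that the answer is $n\cdot 2^{\Theta(\sqrt{\log n\log k})}$ whenever $2\le k\le n^{o(1)}$. When the sets of available options are pairwise equal or disjoint, as in the original reduction, the answer is $n\cdot 2^{2\sqrt{\log n\log k}}$ up to factors polynomial in $k\log n$. The upper bound represents controllers exactly. Below the lower bounds, an agent fails with probability $1-o(1)$ on a task of logarithmic horizon that a controller solves perfectly.

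## 1 Introduction

An agent in a partially observable environment needs memory, and the structure of that memory is usually chosen before learning starts. Steckelmacher et al. (2017) place this structure in the initiation sets of options (Sutton, Precup, and Singh 1999). With their OOIs, the option that has just ended determines which options can start. All policies stay memoryless and may be learned, while the initiation sets stay fixed.

Their proof that OOIs can express Finite State Controllers (FSCs) has a further property. Its $n^2+n$ initiation sets depend only on the number of nodes, so they can be written down with no knowledge of the task. The same authors experiment with random initiation sets for this purpose. This raises a question: *how small can a task-independent system of initiation sets be?*

The closest earlier results concern universal graphs. For fixed $k\ge2$, a graph needs $\Omega(n^{2-1/k})$ edges to contain every $n$-vertex graph whose subgraphs have at most $k$ edges per vertex (Alon et al. 2023, Proposition 1.2). This bound is attained (Chen, Hou, and Liu 2026, Theorem 1.1). These graphs are the ones that can be oriented with out-degree at most $k$ (Hakimi 1965), so they are the underlying graphs of deterministic controllers. With one option per directed edge of a universal graph, the original reduction therefore uses $O(n^{2-1/k})$ options. No method that embeds the controller's graph as a subgraph can do better.

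We go below this barrier by storing each node in many places. With logarithms in base 2, write

$$\Lambda=\Lambda(n,k)=2^{\sqrt{\log n\,\log k}} .$$

Up to factors polynomial in $k\log n$, we prove that:

1. A single explicit system with $n\Lambda^2$ options represents every deterministic $n$-node controller (Section 3.2);
2. Every system with this property has at least $n\Lambda$ options (Section 3.3);
3. Every such system whose sets of available options are pairwise equal or disjoint has at least $n\Lambda^2$ options, which matches our construction (Section 3.3).

Section 4 derives a statement that does not mention options. It gives the least number of edges of a directed graph on which every regular language of state complexity at most $n$ can be recognized.

Our construction builds on an idea from switching theory: a bounded history of inputs and added outputs can identify the state of a machine (Friedman 1966; Kohavi and Lavallee 1967). Random coordinates, with a small index to resolve collisions, also appear in Alon et al. (2023). Our lower bound is a compression argument in the style of Gennaro and Trevisan (2000), and is related to cell sampling (Panigrahy, Talwar, and Wieder 2010).

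### 1.1 Motivating Example

A robot is carried through a building with $n$ identical-looking rooms, each with $k$ numbered one-way exits. It starts in a known room, observes only the number of each exit taken, and must act according to the room it is in.

If the floor plan is known, $n$ options suffice. Each room has an option, which may start exactly when the previous room and the observed exit lead to it. If the floor plan is unknown, any room may follow any other, which suggests one option per pair of rooms.

Suppose instead that the learner assigns one of $b$ colors to each room, and that the robot remembers the last $L$ colors and exits. When $b^L\approx n$, this record should almost identify the room. Updating it only requires choosing the next color among $b$, whatever the floor plan. The number of options is then about $n\cdot k^L\cdot b$. With $b=n^{1/L}$, its minimum over $L$ is $n\Lambda^2$. Section 3 makes this estimate rigorous.

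## 2 Background

This section fixes the definitions of controllers and of agents with OOIs. We write $[b]=\{1,\dots,b\}$.

### 2.1 POMDPs and Finite State Controllers

In a Partially Observable Markov Decision Process (POMDP), the agent receives at each time-step an observation $x\in\Omega$ of a hidden state, and chooses an action in $A$. Both sets are finite, with $|\Omega|=k\ge2$ and $|A|\ge2$.

An FSC $\langle\mathcal N,\psi,\eta,\eta^0\rangle$ has a finite set $\mathcal N$ of nodes (Meuleau et al. 1999). On observing $x$ in node $q$, it moves to $q'\sim\eta(q,x,\cdot)$ and emits an action drawn from $\psi(q',\cdot)$. Its first node is drawn from $\eta^0(x,\cdot)$.

The FSC has *branching* $s$ if all the distributions $\eta(q,x,\cdot)$ and $\eta^0(x,\cdot)$ are supported on at most $s$ nodes. We call it *deterministic* if $s=1$. The action function $\psi$ may still be stochastic.

### 2.2 Options with OOIs

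A *system* consists of a finite set $O$ of options and an initiation set $I_\omega\subseteq\Omega\times(O\cup\{\emptyset\})$ for each $\omega\in O$. The *menu* after option $u$ on observation $x$ is

$$M(x,u)=\{\omega\in O:(x,u)\in I_\omega\}.$$

We assume that menus are nonempty, which one additional option can ensure.

An *agent* on the system consists of option policies $\pi_\omega(x,\cdot)$, termination probabilities $\beta_\omega(x)$, and a top-level policy $\mu(x,\cdot)$. When $x$ is observed, the current option $u$ continues with probability $1-\beta_u(x)$. Otherwise, a new option is drawn from $M(x,u)$ with probability proportional to $\mu(x,\cdot)$, or uniformly if all these weights vanish. The first option is drawn in the same way from $M(x,\emptyset)$. The resulting option then emits an action. This is the masking rule of Steckelmacher et al. (2017).

An agent *represents* an FSC if, for every finite sequence of observations, both produce the same distribution of action sequences.

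## 3 Universal Initiation Sets

We first define task independence. We then construct a small task-independent system and prove that much smaller ones do not exist.

### 3.1 Fixing the Initiation Sets Before the Task

A system is *$(n,k)$-universal* if every deterministic FSC with at most $n$ nodes is represented by some agent on it. Thus $\pi$, $\beta$ and $\mu$ may depend on the controller, but $O$ and the sets $I_\omega$ may not.

A system has *disjoint menus* if, for every $x$ and all $u,u'\in O$, the menus $M(x,u)$ and $M(x,u')$ are equal or disjoint. Both the reduction and the twelve-option robot of Steckelmacher et al. have disjoint menus.

### 3.2 Almost Linearly Many Options Are Sufficient

The construction also handles stochastic controllers of bounded branching.

**Theorem 1.** *Let $n,k\ge2$, $s\ge1$ and $\sigma=ks$. There is a system with disjoint menus and*

$$O\big(\sigma\log^3(n\sigma)\big)\cdot n\,\Lambda(n,\sigma)^2$$

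*options on which every FSC with at most $n$ nodes and branching $s$ is represented. Its menus do not depend on the observation.*

Let $\Sigma=\Omega\times[s]$, and set

$$L=\Big\lceil\sqrt{\log n/\log\sigma}\,\Big\rceil,\qquad b=\big\lceil(2n)^{1/L}\big\rceil,\qquad \rho=1+\big\lceil\log(L\sigma^Lb^L)\big\rceil .$$

Consider a finite set $P$, a map $\delta:P\times\Sigma\to P$, and colorings $h_i:P\to[b]$ indexed by $i\in\mathbb Z_L$. For $i\in\mathbb Z_L$, $w=(w_2,\dots,w_L)\in\Sigma^{L-1}$ and $c\in[b]^L$, let $F(i,w,c)$ be the set of endpoints $q_L$ of the sequences $q_1,\dots,q_L$ in $P$ such that

$$q_j=\delta(q_{j-1},w_j)\quad(2\le j\le L),\qquad h_{i+j}(q_j)=c_j\quad(1\le j\le L).$$

These are the nodes compatible with a record of letters and colors.

**Lemma 1.** *If $|P|\le b^L$, the colorings can be chosen so that every set $F(i,w,c)$ has fewer than $\rho$ elements.*

*Proof.* Choose all colors independently and uniformly, and fix $(i,w,c)$. If $|F(i,w,c)|\ge\rho$, there are $\rho$ starting nodes whose paths under $w$ have distinct endpoints and all receive the colors $c$.

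Two paths under the same word that meet at some position agree from then on. Paths with distinct endpoints are therefore distinct at every position. Different positions use different colorings, so the $\rho L$ colors along such paths are independent. Hence

$$\Pr\big[|F(i,w,c)|\ge\rho\big]\le\binom{|P|}{\rho}b^{-L\rho}\le\frac1{\rho!}\le2^{1-\rho}\le\frac1{L\sigma^Lb^L}.$$

There are $L\sigma^{L-1}b^L$ triples, so the probability that any of them fails is at most $1/\sigma<1$. ∎

*Proof of Theorem 1.* We build the system, then the agent, and then count the options.

**The system.** An *address* is a tuple

$$a=(i,w,c,r)\in\mathbb Z_L\times\Sigma^{L-1}\times[b]^L\times[\rho].$$

Define a directed multigraph $\Gamma$ on the addresses. For each $(z,g,r')\in\Sigma\times[b]\times[\rho]$, there is an edge from $a$ to $(i+1,w',c',r')$. Here $w'$ is $wz$ without its first letter, and $c'$ is $cg$ without its first color. Fix $z_0\in\Sigma$ and let $a_0=(0,z_0^{L-1},1^L,1)$.

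The options are the edges of $\Gamma$. The menu after an edge consists of the edges leaving its head. The initial menu consists of the edges leaving $a_0$. These menus are pairwise equal or disjoint, and depend on neither the observation nor the controller.

**The agent.** Take an FSC with branching $s$. List the support of $\eta(q,x,\cdot)$ as $\delta(q,(x,j))$ for $j\in[s]$, with probabilities $p(q,(x,j))$. Pad the list with entries of probability zero if needed.

Add nodes $\bot_1,\dots,\bot_L$. For $j<L$, every letter sends $\bot_j$ to $\bot_{j+1}$. Define $\delta$ and $p$ at $\bot_L$ from $\eta^0$. The resulting set $P$ has at most $n+L\le2n\le b^L$ elements, so Lemma 1 applies.

Rename the colors of each $h_j$ so that $h_j(\bot_j)=1$. Then $\bot_L\in F(0,z_0^{L-1},1^L)$. Order every set $F(i,w,c)$, putting $\bot_L$ first in this particular one.

Call an address $a=(i,w,c,r)$ *valid* if $F(i,w,c)$ has an $r$-th element and that element lies in $\mathcal N\cup\{\bot_L\}$. Denote the element by $q(a)$. In particular, $a_0$ is valid and $q(a_0)=\bot_L$.

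Let $a$ be valid and $z\in\Sigma$. Put $q'=\delta(q(a),z)$ and $g=h_{i+1}(q')$. Take a path witnessing $q(a)\in F(i,w,c)$, append $q'$, and delete its first node. The new path shows that $q'\in F(i+1,w',c')$. Let $r'$ be the position of $q'$ in this set, and let $e(a,z)$ be the edge leaving $a$ that is specified by $(z,g,r')$. Its head is valid, and

$$q\big(\text{head of }e(a,z)\big)=\delta(q(a),z).\tag{1}$$

Set $\beta\equiv1$. An edge with valid head $a'$ and $q(a')\in\mathcal N$ uses the action distribution $\psi(q(a'),\cdot)$. The other option policies are arbitrary. Let $\mu(x,\cdot)$ give the edge $e(a,(x,j))$ a weight proportional to $p(q(a),(x,j))$, for every valid $a$ and every $j$, and give all other edges weight zero.

At a valid address $a$, the agent then selects $e(a,(x,j))$ with probability exactly $p(q(a),(x,j))$. By (1) and induction, the nodes $q(a)$ along its path have the law of the controller's nodes. The actions therefore have the same law too.

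**The count.** The graph has $L\rho^2\sigma^Lb^{L+1}$ edges. The choice of $L$ gives $\sigma^L\le\sigma\Lambda(n,\sigma)$ and $b\le3\Lambda(n,\sigma)$. Since $\log n\ge(L-1)^2$, we have $L(2n)^{-1/L}\le L\,2^{2-L}\le2$, so

$$b^L\le2n\big(1+(2n)^{-1/L}\big)^L\le2e^2n<15n .$$

There are thus at most $45L\rho^2\sigma\,n\Lambda(n,\sigma)^2$ options, and both $L$ and $\rho$ are $O(\log(n\sigma))$. ∎

Only the colorings are chosen at random, and they belong to the agent. The system itself is explicit.

### 3.3 The Overhead Cannot Be Removed

The next theorem applies to arbitrary stochastic agents, including those whose options last many time-steps. It also allows the menus to depend on the observation.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $2\le k\le n^{1/1024}$, and let $K$ be the least power of $k$ with $K\ge k(\log n)^{12}$. Consider a system with $N$ options such that either*

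*(a) $N\le n\Lambda/K^9$, or*

*(b) its menus are disjoint and $N\le n\Lambda^2/K^{14}$.*

*Then there is a POMDP with horizon at most $3\log n$ and a single final reward in $\{0,1\}$ such that:*

- *a deterministic FSC with at most $n$ nodes always receives reward 1;*
- *every agent on the system receives reward 1 with probability less than $1/\log n$, even if its policies and termination functions may depend on the time-step.*

The task is built from random permutations. We show that a successful agent on a small system would provide an impossibly short description of many of their values.

#### The task

Write $K=k^\ell$, and set

$$\nu=\log n,\qquad\gamma=\nu^{-3},\qquad\theta=\log_K\Lambda,\qquad R=\lfloor2\theta\rfloor,\qquad T=R^2 .$$

Let $m$ be the largest power of $k$ not exceeding $n/K^2$. We have $K<k^2\nu^{12}$ and $\log k\le\nu/1024$. For large $n$, it follows that

$$n=K^{\ell\theta^2},\qquad\theta\ge8,\qquad T\ell\le\frac{4\nu}{\log K}\le\frac\nu4,\qquad m\ge\frac n{K^3},\qquad N\le n^2 .\tag{2}$$

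Also $K^{R+3}\le\Lambda^3\le n$, so $m_1=m/K^R$ is a positive integer.

Let $\mathcal Q=[m_1]\times\mathbb Z_K^R$, a set of size $m$. For each $t\in[T]$, $r\in\mathbb Z_K^R$ and $w\in\mathbb Z_K$, take a permutation $\tau_{t,r,w}$ of $[m_1]$, to be chosen later. With $\mathbf e_0,\dots,\mathbf e_{R-1}$ the unit vectors, define

$$f_t\big((y,r),w\big)=\big(\tau_{t,r,w}(y),\ r+w\,\mathbf e_{t\bmod R}\big).$$

An episode has three phases. In the first two, observations are independent and uniform, and actions have no effect.

1. The first $\log_km$ observations spell a state $Q_0\in\mathcal Q$.
2. There are $T$ *rounds*. In round $t$, the next $\ell$ observations spell a word $W_t\in\mathbb Z_K$, and $Q_t=f_t(Q_{t-1},W_t)$.
3. For $\lceil\log m\rceil$ steps the observation is constant. The agent receives reward 1 if it spells $Q_T$ in binary, using two designated actions.

We call $(Q_0,W_1,\dots,W_T)$ the *input*. Two properties hold for every choice of the permutations:

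- **(P1)** Each map $f_t(\cdot,w)$ is a bijection. In particular, every $Q_t$ is uniform.
- **(P2)** From a given state, distinct sequences of words in $L\le R$ consecutive rounds lead to distinct states.

The horizon is at most $3\nu$. A controller solves the task with at most $2m$ nodes for the first phase, $2TKm$ for the second, and $m\lceil\log m\rceil$ for the third. The total is at most $mK^2\le n$.

#### Ranked agents

A *ranked agent* is a deterministic agent of the following form. For each time-step and observation, it has a linear order on $O$, and it selects the first element of the menu. Its termination decisions and actions are functions of the time-step, the observation and the option.

Every agent is a mixture of ranked agents, by the standard random-order form of proportional choice (Yellott 1977). For each time-step and observation $x$, order the options by independent exponential variables of rates $\mu(x,\omega)$. Put the options of weight zero last, in uniformly random order. The first element of any menu then has the required distribution. Draw all termination decisions and actions independently in advance as well. Each time-step uses fresh randomness, so the law of an episode is unchanged.

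It therefore suffices to prove Theorem 2 for ranked agents.

#### Describing a choice cheaply

Naming an element of a large menu is expensive. The next lemma reduces this cost, given some side information. Its proof is the exchangeability argument behind the sampling lemmas of randomized optimization (Karger, Klein, and Tarjan 1995; Gärtner and Welzl 2001).

**Lemma 2.** *For each observation $x$ there is a family $\mathcal L_x$ of at most $N^{2m}$ linear orders on $O$, depending only on the system and $m$, with the following property. Let $\prec$ be any linear order on $O$, let $\varphi(u)$ be the $\prec$-first element of $M(x,u)$, and let $u\in O$ have any distribution. Then some $\lhd\in\mathcal L_x$ satisfies*

$$\mathbb E\,\big|\{v\in M(x,u):v\lhd\varphi(u)\}\big|\le N/m .$$

*Proof.* Draw independent copies $u_1,\dots,u_m$ of $u$. For $v\in O$, let $g(v)$ be the $\prec$-largest $\varphi(u_j)$ among those $j$ with $v\in M(x,u_j)$. If there is no such $j$, let $g(v)=-\infty$. Then $g(v)\preceq v$, with equality when $v$ is one of the $\varphi(u_j)$.

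Let $\lhd$ sort the options by increasing $g$. Among options with a common value $g\in O$, put the option $g$ first. Break the remaining ties by a fixed order.

This order is determined by the list of pairs $(u_j,\varphi(u_j))$, sorted by their second components under $\prec$. There are at most $N^{2m}$ such lists. Let $\mathcal L_x$ be the family of all orders that arise in this way.

If $v\lhd\varphi(u)$, then $g(v)\preceq g(\varphi(u))\preceq\varphi(u)$. The tie-breaking rule excludes $g(v)=\varphi(u)$, so $g(v)\prec\varphi(u)$. Suppose also that $v\in M(x,u)$. Then, among those of the samples $u,u_1,\dots,u_m$ whose menu contains $v$, the sample $u$ has the strictly largest value of $\varphi$. For fixed $v$, this has probability at most $1/(m+1)$ by symmetry.

Sum over $v$, and fix an outcome of $u_1,\dots,u_m$ that is no worse than the average. ∎

Fix a ranked agent. For each time-step $i$ of the second phase and each $x$, apply Lemma 2 to the agent's order and to the law of the previous option. That option is independent of the observation at step $i$.

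Let $J_i=0$ if the option continues at step $i$. Otherwise, let $J_i\ge1$ be the position of the selected option in its menu, under the order given by the lemma. Let $D\ge1$ be the least integer such that

$$K^D\ge2+\frac N{\gamma m}.\tag{3}$$

Markov's inequality gives

$$\Pr[J_i\ge K^D]\le\gamma.\tag{4}$$

#### A successful agent nearly knows the state

Let $U_t$ be the option running at the last step of round $t$, and $U_0$ the one running at the last step of the first phase. Define

$$G_t(u)=\{q\in\mathcal Q:\Pr[Q_t=q\mid U_t=u]\ge\gamma\},$$

with $G_t(u)$ empty if $U_t=u$ never occurs. Then $|G_t(u)|\le1/\gamma$.

Condition on $U_t$ and $W_{t+1},\dots,W_T$. This determines the agent's answer. By (P1), at most one value of $Q_t$ makes that answer correct. The later words are independent of $(Q_t,U_t)$, so

$$\Pr[\text{reward 1 and }Q_t\notin G_t(U_t)]\le\gamma.\tag{5}$$

Call an input *good* if $Q_t\in G_t(U_t)$ for all $t\in[T]$ and $J_i<K^D$ at every step of the second phase. If the agent succeeds with probability at least $1/\nu$, then (2), (4) and (5) give

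$$\Pr[\text{good}]\ge\frac1\nu-(T+T\ell)\gamma\ge\frac1{2\nu}.\tag{6}$$

#### The compression argument

Let $1\le L\le R$ and $0\le d\le R$ be integers. A ranked agent has an *$(L,d)$-window* if there are $t\in[T-L]$ and $B\subseteq O$, with $|B|\le mK^L$, such that the following event has probability at least $\gamma$:

$$J_i<K^d\text{ throughout rounds }t,\dots,t+L,\qquad U_{t+L}\in B,\qquad Q_{t+L}\in G_{t+L}(U_{t+L}).\tag{7}$$

**Lemma 3.** *The permutations can be chosen so that every $(L,d)$-window of every ranked agent satisfies $(L+1)d>(\theta-3)^2$.*

*Proof.* Fix $(t,L,d)$ with $(L+1)d\le(\theta-3)^2$. A *certificate* consists of three parts.

1. An order from $\mathcal L_x$ for each observation $x$ and each step of rounds $t,\dots,t+L$; an option $u_q$ for each $q\in\mathcal Q$; and a list of $H=\lceil2m\nu/\gamma^2\rceil$ pairs in $O\times\mathcal Q$, called *anchors*.
2. A set of $Z=\lceil\gamma Km/2\rceil$ pairs $(q,w)\in\mathcal Q\times\mathbb Z_K$.
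3. For each of these pairs, a continuation $w'\in\mathbb Z_K^L$, a sequence of $(L+1)\ell$ integers in $[0,K^d)$, and a number $j\in[K]$.

To decode the entry for $(q,w)$, start from $u_q$ and read the observations spelled by $ww'$. At each step, keep the option if the next integer is zero. Otherwise, move to the element at that position in the menu, under the order listed in part 1. Let $u$ be the final option, and let $(u,q')$ be the $j$-th distinct anchor with first component $u$. Decoding does not use the permutations.

The certificate is *true* if every entry can be decoded and, for every entry, the words $ww'$ send $q$ to $q'$ in rounds $t,\dots,t+L$.

**A window yields a true certificate.** Event (7) is determined by $(Q_{t-1},U_{t-1})$ and the words $W_t,\dots,W_{t+L}$. These words are uniform and independent of that pair.

For each $q$, choose $u_q$ to maximize the fraction of word sequences for which (7) holds when starting from $(q,u_q)$. Since $Q_{t-1}$ is uniform, (7) then holds for at least a fraction $\gamma$ of the triples $(q,w,w')$. Call $(q,w)$ *rich* if it holds for at least a fraction $\gamma/2$ of the continuations $w'$. At least a fraction $\gamma/2$ of the pairs are rich, so there are at least $Z$ rich pairs.

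Let

$$Y=\{(u,q'):u\in B,\ q'\in G_{t+L}(u)\},\qquad|Y|\le mK^L/\gamma .$$

By (P2), the continuations of a rich pair that satisfy (7) end in at least $\gamma K^L/2$ distinct elements of $Y$. A uniform element of $Y$ is one of these with probability at least $\gamma^2/(2m)$. Hence $H$ independent uniform elements miss all of them with probability at most $e^{-\nu}$.

There are at most $Km\le n<e^\nu$ rich pairs. Some list of $H$ anchors from $Y$ therefore contains such an endpoint for every rich pair.

Choose $Z$ rich pairs. For each, record a continuation that satisfies (7) and ends at an anchor, together with its integers $J_i$. At most $1/\gamma\le K$ distinct anchors share an option, so a number $j\in[K]$ identifies the right one. With the orders that define the $J_i$, this is a true certificate.

**True certificates are unlikely to exist.** By (2), the logarithm of the number of choices for part 1 is at most

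$$kT\ell\cdot2m\log N+m\log N+H\log(Nm)\le12km\nu^8\le Z,$$

because $Z\ge km\nu^9/2$ and $n$ is large. Part 2 has at most $(eKm/Z)^Z\le K^Z$ choices. Part 3 has at most $K^{Z(L+(L+1)\ell d+1)}$ choices.

Now choose the permutations independently and uniformly. Fix a certificate that can be decoded, and condition on the permutations of all rounds other than $t$. By (P1), the entry for $q=(y,r)$ and $w$ can be correct for at most one value of $\tau_{t,r,w}(y)$. Distinct entries concern distinct triples $(r,w,y)$.

A uniform permutation of $[m_1]$ takes prescribed values at $h$ distinct points with probability at most $(m_1-h)!/m_1!\le(e/m_1)^h$. The certificate is therefore true with probability at most $(e/m_1)^Z$.

By (2), $m_1\ge K^{\ell\theta^2-R-3}$. The probability that some certificate is true is thus at most

$$\Big(2e\,K^{\,\ell((L+1)d-\theta^2)+L+R+5}\Big)^Z .$$

The exponent of $K$ is at most $-\ell(6\theta-9)+4\theta+5\le14-2\theta\le-2$, so this probability is at most $2^{-Z}$.

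There are at most $\nu^2$ triples $(t,L,d)$, and $\nu^22^{-Z}<1$. For some choice of the permutations, none of the triples under consideration has a true certificate. ∎

#### Finding a window

*Proof of Theorem 2.* Fix permutations as in Lemma 3. Suppose that a ranked agent succeeds with probability at least $1/\nu$, so that (6) holds.

By (3), $N\le\gamma mK^D$. If $D\ge2$, the minimality of $D$ also gives

$$N>\gamma m(K^{D-1}-2)\ge mK^{D-2}\ge nK^{D-5}.$$

Since $\Lambda=K^\theta$, we obtain $D<\theta-4$ in case (a) and $D<2\theta-9$ in case (b). Both bounds also hold when $D=1$, because $\theta\ge8$.

**Case (a).** Take $t=1$, $L=d=D$ and $B=O$. Every good input satisfies (7), so the agent has a $(D,D)$-window. But $(D+1)D<(\theta-3)^2$, which contradicts Lemma 3.

**Case (b).** Here $D+2\le R$. Let $d_t$ be the least integer $d\ge0$ such that $J_i<K^d$ throughout round $t$. On good inputs, $d_t\le D$.

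Let $B_{t,d}$ be the set of values taken by $U_t$ on inputs with $d_t=d$. We claim that

$$|B_{t,d}|\le mK^{D+2-d}.\tag{8}$$

For $d=0$, this follows from $N\le mK^D$. For $d\ge1$, at some step $j\in[\ell]$ of the round the agent selects from a menu of size at least $K^{d-1}$. For a given step and observation, disjointness allows at most $N/K^{d-1}$ such menus, and the ranked agent has a single choice in each. That choice and the remaining $\ell-j$ observations determine $U_t$. Hence

$$|B_{t,d}|\le\sum_{j=1}^{\ell}k^{\ell-j+1}\frac N{K^{d-1}}\le2NK^{2-d}\le mK^{D+2-d},$$

which proves (8).

Next, every good input has a round $t^*\ge2R$ such that

$$d_j\le d_{t^*}\quad\text{for all }t^*-R\le j\le t^*.\tag{9}$$

To find it, start at round $T$. Whenever one of the preceding $R$ rounds has a larger value, move to it. The value increases at every move, so there are at most $D\le R-2$ moves. The search therefore never goes below $T-DR\ge2R$.

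There are at most $T(D+1)\le\nu^2/2$ possible pairs $(t^*,d_{t^*})$. By (6), one pair $(t^*,d)$ occurs on a set of good inputs of probability at least $\gamma$.

Take $L=D+2-d$, $t=t^*-L$ and $B=B_{t^*,d}$. By (8) and (9), the agent has an $(L,d)$-window. But

$$(L+1)d=(D+3-d)\,d\le\Big(\frac{D+3}2\Big)^2<(\theta-3)^2,$$

which again contradicts Lemma 3. ∎

## 4 Consequences

This section combines the two theorems, and then applies them to two models in which the choice of successor may depend on the current memory state.

### 4.1 The Price of Not Knowing the Task

Let $N(n,k)$ be the least number of options in an $(n,k)$-universal system. Let $N_{\mathrm{disj}}(n,k)$ be the same minimum over systems with disjoint menus. A universal system supports an agent that solves each task of Theorem 2 perfectly, so the two theorems give the following.

**Corollary 1.** *For $2\le k\le n^{o(1)}$,*

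$$n\,\Lambda^{1-o(1)}\le N(n,k)\le n\,\Lambda^{2+o(1)},\qquad N_{\mathrm{disj}}(n,k)=n\,\Lambda^2\,(k\log n)^{\pm O(1)} .$$

When the controller is known, $n$ options suffice, as in Section 1.1. For fixed $k$, task independence therefore costs a factor that exceeds every power of $\log n$ and is smaller than every positive power of $n$.

### 4.2 One Transition Graph for All Automata

Say that a directed multigraph *hosts* a language over $\Omega$ if some complete deterministic automaton for the language has its states among the vertices and makes each transition along an edge. The automaton need not be minimal, and its initial state may depend on the language.

**Corollary 2.** *For $2\le k\le n^{o(1)}$, the least number of edges of a directed multigraph that hosts every language recognized by an $n$-state deterministic automaton over $k$ letters is $n\,\Lambda^2\,(k\log n)^{\pm O(1)}$.*

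*Proof.* For the upper bound, use the graph $\Gamma$ of Theorem 1 with $s=1$, treating $\bot_L$ as a copy of the initial state. By (1), the valid addresses and the edges $e(a,z)$ form an automaton for the same language, in which $a$ is accepting when $q(a)$ is.

For the lower bound, take a host and repeatedly delete vertices with no outgoing edge. No complete automaton uses them. Let the options be the remaining edges, let the menu after an edge consist of the edges leaving its head, and let the initial menu contain all edges. This system has disjoint menus.

Any hosted automaton defines an agent on this system. At the first step, the agent selects the appropriate edge out of the initial state. Afterwards, $\mu(x,\cdot)$ is supported on the edges used for the letter $x$, one per state. Every option lasts one step and reports whether its head is accepting.

The controller in Theorem 2 uses two actions and can be read as an automaton with at most $n$ states. The host therefore supports an agent that solves the task. Theorem 2(b), which allows time-dependent agents, shows that the host has more than $n\Lambda^2/K^{14}$ edges. ∎

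For two letters, containing every $n$-state transition graph takes $\Theta(n^{3/2})$ edges. Hosting the same languages takes only $n\,2^{2\sqrt{\log n}}$ edges, up to polylogarithmic factors.

### 4.3 Top-Level Policies That See the Previous Option

Suppose that $\mu$ may also depend on the previous option $u$. In tabular form, it then has one weight for each triple $(x,u,\omega)$ with $(x,u)\in I_\omega$.

Replace each such triple by a new option that behaves like $\omega$. After a triple ending in $u$, let the menu on observation $x$ consist of the triples $(x,u,\cdot)$. This gives an equivalent agent with a memoryless top-level policy, disjoint menus, and $\sum_\omega|I_\omega|$ options.

By Theorem 2(b), a universal system of this kind still needs more than $n\Lambda^2/K^{14}$ top-level weights. Theorem 1 matches this number up to factors polynomial in $k\log n$, without letting $\mu$ see the previous option.

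## 5 Conclusion and Future Work

For a fixed number of observations, one system with $n^{1+o(1)}$ memoryless options supports every deterministic $n$-node controller. The necessary overhead is $2^{\Theta(\sqrt{\log n\log k})}$. The constant in the exponent is exactly 2 for disjoint menus and for graphs that host all automata.

For arbitrary overlapping menus, our bounds only place this constant between 1 and 2. Disjointness enters the proof once, in inequality (8), and we do not know whether overlapping menus can lower the constant.

The results are asymptotic and concern what an agent can represent. Theorem 1 converts a given controller into an agent. Whether policy gradient can find such an agent from rewards alone remains open.

## References

Alon, N.; Dodson, N.; Jackson, C.; McCarty, R.; Nenadov, R.; and Southern, L. 2023. Universality for graphs with bounded density. arXiv:2311.05500.

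Chen, W.; Hou, J.; and Liu, S. 2026. Optimal spanning universal hypergraphs for bounded density. arXiv:2612.16442.

Friedman, A. D. 1966. Feedback in synchronous sequential switching circuits. *IEEE Transactions on Electronic Computers* EC-15.

Gärtner, B., and Welzl, E. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.

Gennaro, R., and Trevisan, L. 2000. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*.

Hakimi, S. L. 1965. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute* 279.

Karger, D. R.; Klein, P. N.; and Tarjan, R. E. 1995. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* 42.

Kohavi, Z., and Lavallee, P. 1967. Design of sequential machines with fault-detection capabilities. *IEEE Transactions on Electronic Computers* EC-16.

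Meuleau, N.; Peshkin, L.; Kim, K.-E.; and Kaelbling, L. P. 1999. Learning finite-state controllers for partially observable environments. In *UAI*.

Panigrahy, R.; Talwar, K.; and Wieder, U. 2010. Lower bounds on near neighbor search via metric expansion. In *FOCS*.

Steckelmacher, D.; Roijers, D. M.; Harutyunyan, A.; Vrancx, P.; Plisnier, H.; and Nowé, A. 2017. Reinforcement learning in POMDPs with memoryless options and option-observation initiation sets. arXiv:1708.06551.

Sutton, R. S.; Precup, D.; and Singh, S. 1999. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence* 112.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15.
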